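# The Price of Reward-Determinism in Probabilistic Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine makes a history-dependent reward Markovian by supplying a state that the agent can track. The state of a probabilistic reward machine (PRM) can be tracked when the machine is reward-deterministic, and the inference algorithm of Dohmen et al. returns only such machines. In this paper, we determine what this restriction costs when it can be met at all. Consider a $k$-state PRM that encodes a reward function and whose probabilities are multiples of $1/Q$. If it has a reward-deterministic equivalent, then it has one with at most $Q^{k^2}$ states per reward value. For each fixed $Q$, as many as $Q^{k^2/2-O(k^{3/2})}$ states can be necessary, and the constant $1/2$ is exact for machines that reach finitely many state distributions. If rewards may depend on one another, the cost becomes doubly exponential, even with fair coins. Lower bounds on episode length and on the memory of optimal policies follow.

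## 1 Introduction

Dohmen et al. (2022) introduced probabilistic reward machines to represent rewards that are both stochastic and non-Markovian. An agent sees labels and rewards, but not the random choices of the machine. Their learning algorithm outputs *reward-deterministic* machines, in which these observations determine the state. The target need not have this property. In their office example, a five-state target without it is learned as a four-state machine with it. Their convergence theorem asks for episodes of length $k^2+1$, where $k$ is the number of states of a PRM encoding the reward.

How large can the learned machine be forced to be? Some targets have no finite reward-deterministic equivalent, so the question concerns those that do. A subset construction, like the one Dohmen et al. use to move probabilities into the environment, would suggest $2^{O(k)}$.

We show that the answer depends on a feature of their model: a PRM that *encodes a reward function* has rewards that are independent given the labels. For such machines, with probabilities that are multiples of $1/Q$, the worst case is $Q^{\Theta(k^2)}$. The upper bound does not depend on the number of labels, and the lower bound uses three atomic propositions. For machines that reach finitely many state distributions, the two bounds meet at $Q^{(1/2+o(1))k^2}$. Without independence, two propositions and fair coins can force $2^{1.08^k}$ states.

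We then apply the constructions to learning and control. The algorithm of Dohmen et al. needs episodes of length $\Omega(k^2\log Q)$ on targets that it can represent, so $k^2+1$ is in general too short. With dependent rewards, optimal policies can need finite but doubly exponential memory.

### Related Work

Finite hidden Markov models can have infinitely many beliefs (Blackwell 1957). Rabin (1963) bounded the cost of determinizing a probabilistic automaton in terms of an assumed gap around a cut point. Our general upper bound ends with a similar count, but derives the gap from finiteness alone. Littman (1996) showed that deterministic POMDPs with a random initial state have at most $(k+1)^k$ beliefs.

The closest work on the independent case concerns finite monoids of rational $d\times d$ matrices. Ait El Manssour et al. (2026) prove that their entries have $O(d^9b)$ bits when those of the generators have $b$ bits. This gives a singly exponential size bound whose exponent is a polynomial of high degree. We obtain the exact degree for orbits of stochastic matrices. Kiefer and Ryzhikov (2026) prove the bound $3^{d^2}$ for *irreducible* semigroups, with lower bounds that use exponentially many generators. Their upper bound does not cover our machines, whose cost grows with $Q$.

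The dependent case is an instance of determinizing weighted automata over $\mathbb Q$. Determinizability is decidable (Bell and Smertnig 2023), even in polynomial space (Guttenberg et al. 2026). Benalioua, Lhote, and Reynier (2024) construct a deterministic equivalent in doubly exponential time and give a singly exponential lower bound. Kiselman's semigroup has doubly exponential size (D'Andrea and Stella 2023) and a faithful nonnegative representation (Kudryavtseva and Mazorchuk 2009), but this uses a growing alphabet and very long entries. That semigroup inspired the token-splitting counter in Section 5, where we use four letters and weights $0,1,2$.

## 2 Probabilistic Reward Machines

We begin with the definitions of Dohmen et al. (2022). Write $\Sigma=2^{\mathsf{AP}}$ for the set of labels over a finite set $\mathsf{AP}$ of atomic propositions.

**Definition 1 (PRM).** A PRM $H=(\mathsf{AP},\Gamma,Y,y_I,\tau,\varrho)$ has a finite reward set $\Gamma$, a finite state set $Y$, and an initial state $y_I$. On label $\ell$, it moves from $y$ to $y'$ with probability $\tau(y,\ell,y')$ and pays $\varrho(y,\ell,y')\in\Gamma$. It has *denominator* $Q$, for an integer $Q\ge2$, if all these probabilities are multiples of $1/Q$.

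Let $\mathbf H(\ell\gamma)$ be the matrix whose $(y,y')$ entry is $\tau(y,\ell,y')$ if $\varrho(y,\ell,y')=\gamma$, and $0$ otherwise. Let $\mathbf M_\ell=\sum_\gamma\mathbf H(\ell\gamma)$. Extend both to words by multiplication. A *trace* is a word $\lambda\in(\Sigma\cdot\Gamma)^*$, and
$$\mathbb P_H(\lambda)=\mathbf y_I\mathbf H(\lambda)\mathbf 1,$$
where $\mathbf y_I$ is the point mass at $y_I$. Two PRMs are *equivalent* if these functions agree.

**Definition 2 (Encoding).** The PRM $H$ *encodes* a reward function $R:\Sigma^+\to\mathsf{Dist}(\Gamma)$ if every trace satisfies
$$\mathbb P_H(\ell_1\gamma_1\cdots\ell_n\gamma_n)=\prod_{i=1}^nR(\ell_1\cdots\ell_i)(\gamma_i).$$

**Definition 3 (Reward-Determinism).** A PRM is *reward-deterministic* if each row of each $\mathbf H(\ell\gamma)$ has at most one nonzero entry.

We write $\mathsf{rd}(H)$ for the least number of states of a reward-deterministic PRM equivalent to $H$, allowing arbitrary real probabilities. If there is none, $\mathsf{rd}(H)=\infty$.

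For a trace $\lambda$ of positive probability, its *belief* is $\mathbf y_I\mathbf H(\lambda)/\mathbb P_H(\lambda)$, and its *residual* is the function $\mu\mapsto\mathbb P_H(\lambda\mu)/\mathbb P_H(\lambda)$. The belief determines the residual. Let $N(H)$ be the number of distinct residuals. The following lemma is the usual Myhill–Nerode argument.

**Lemma 1.** $N(H)\le\mathsf{rd}(H)\le|\Gamma|\,N(H)$.

*Proof.* Equivalent machines have the same residuals, and every belief of a reward-deterministic machine is a point mass. This gives the first inequality.

For the second, take as states the pairs $(f,\eta)$ of a residual and a reward, starting from $\mathbb P_H$ paired with any reward. On label $\ell$, for each $\gamma$ with $f(\ell\gamma)>0$, move with probability $f(\ell\gamma)$ to $\big(f(\ell\gamma\,\cdot)/f(\ell\gamma),\gamma\big)$ and pay $\gamma$. This machine is reward-deterministic, and its probabilities along a trace telescope to $\mathbb P_H$. ∎

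**Example 1.** Suppose hot coffee goes cold with probability $1/2$ at each step, and delivery pays $1$ only if it is still hot. A two-state PRM encodes this reward. Delivery after $n$ steps pays with probability $2^{-n}$, so there are infinitely many residuals and $\mathsf{rd}(H)=\infty$.

**Definition 4 (Finitary PRM).** A PRM is *finitary* if the set $\{\mathbf y_I\mathbf M_w:w\in\Sigma^*\}$ is finite.

These are the machines on which the subset construction terminates when it is run with distributions in place of subsets.

## 3 An Excursus on Finite Orbits

A word of length $n$ can create denominators as large as $Q^n$. In a finite orbit, however, short words account for all denominators. The proof applies the familiar dimension argument for weighted automata modulo each prime, in the manner of Nakayama's lemma. The first conclusion is close to the ultrametric form of Bochi's inequality (Breuillard 2022). The second gives our sharp constant.

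**Lemma 2.** Let $V$ be a rational vector space of dimension at most $k$, and let $\Lambda\subseteq V$ be an additive subgroup. Let $M_\ell$, for $\ell\in\Sigma$, be linear maps on $V$ with $Q\Lambda M_\ell\subseteq\Lambda$. Suppose $x\in\Lambda$ has a finite orbit $\{xM_w:w\in\Sigma^*\}$, and let $G$ be the subgroup of $V/\Lambda$ generated by this orbit. Then $Q^{k-1}G=0$, and $|G|$ divides $Q^{k(k-1)/2}$.

*Proof.* Let $F$ be the subgroup of $V$ generated by the orbit. It is finitely generated, hence free of some rank $r\le k$, and each $M_\ell$ maps it into itself. By induction, $Q^{|w|}xM_w\in\Lambda$. Thus $G$, the image of $F$, is a finite abelian group.

Fix a prime $p$. The maps $M_\ell$ act on $F/pF$, a space of dimension $r$ over $\mathbb F_p$. Let $U_j$ be the span in this space of the vectors $xM_w$ with $|w|\le j$. Since $U_{j+1}=U_j+\sum_\ell U_jM_\ell$, the chain grows strictly until it reaches $F/pF$. Hence $F/pF$ has a basis
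$$xM_{w_1},\dots,xM_{w_r}\qquad\text{with }|w_i|\le i-1.$$

Let $G'$ be the subgroup of $G$ generated by these $r$ vectors. The $i$th generator has order dividing $Q^{i-1}$. So $Q^{k-1}G'=0$, and $|G'|$ divides $Q^{k(k-1)/2}$.

We also have $G=G'+pG$. Multiplication by $p$ is therefore surjective on the finite group $G/G'$, whose order must be prime to $p$. Thus $G'$ contains the Sylow $p$-subgroup of $G$. Both conclusions now hold for every Sylow subgroup of $G$, and hence for $G$. ∎

## 4 Determinizing Machines that Encode a Reward Function

### The Upper Bound

Under independence, conditioning on past rewards does not change the residual. The residuals then form an orbit under linear maps, and Lemma 2 applies.

**Theorem 1.** Let $H$ be a $k$-state PRM with denominator $Q$ that encodes $R$. The following are equivalent:

1. $\mathsf{rd}(H)$ is finite.
2. Every probability $R(w)(\gamma)$ is a multiple of $Q^{-k}$.
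3. $\mathsf{rd}(H)\le|\Gamma|\,Q^{k^2}$.

If $H$ is finitary, then $\mathsf{rd}(H)\le|\Gamma|\big(Q^{k(k-1)/2}+k-1\big)$.

*Proof.* By Definition 2, all traces of positive probability with label word $w$ have the same residual,
$$f_w(\ell_1\gamma_1\cdots\ell_n\gamma_n)=\prod_{i=1}^nR(w\ell_1\cdots\ell_i)(\gamma_i).\tag{1}$$
Averaging over these traces gives
$$f_w(\mu)=\mathbf y_I\mathbf M_w\mathbf H(\mu)\mathbf 1.\tag{2}$$

*1 implies 2.* Let
$$Z=\{x\in\mathbb Q^k:x\mathbf H(\mu)\mathbf 1=0\text{ for all traces }\mu\}.$$
This subspace is invariant under every $\mathbf M_\ell$. By (2), the orbit of $\mathbf y_I$ in $V=\mathbb Q^k/Z$ has exactly $N(H)$ elements, so it is finite by Lemma 1. Apply Lemma 2 with $\Lambda$ the image of $\mathbb Z^k$. We obtain $\mathbf y_I\mathbf M_w\in Q^{-(k-1)}\mathbb Z^k+Z$ for every $w$. Therefore
$$R(w\ell)(\gamma)=\mathbf y_I\mathbf M_w\mathbf H(\ell\gamma)\mathbf 1\in Q^{-k}\mathbb Z.$$

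*2 implies 3.* Consider the columns $\mathbf M_v\mathbf H(\ell\gamma)\mathbf 1$, over all $v,\ell,\gamma$. The product of $\mathbf y_I\mathbf M_w$ with such a column is $R(wv\ell)(\gamma)$. By (1), these products determine $f_w$.

The span of the columns contains $\mathbf 1=\sum_\gamma\mathbf H(\ell\gamma)\mathbf 1$. It thus has a basis consisting of $\mathbf 1$ and at most $k-1$ of the columns. The product of $\mathbf y_I\mathbf M_w$ with $\mathbf 1$ is always $1$, and its product with each other basis vector takes at most $Q^k+1$ values. So $N(H)\le(Q^k+1)^{k-1}\le Q^{k^2}$, and Lemma 1 applies.

That 3 implies 1 is immediate.

Finally, let $H$ be finitary. Apply Lemma 2 with $V=\mathbb Q^k$ and $\Lambda=\mathbb Z^k$. The distributions $\mathbf y_I\mathbf M_w$ occupy at most $Q^{k(k-1)/2}$ classes modulo $\mathbb Z^k$. If two distinct distributions differ by an integer vector, that vector has an entry $1$ and an entry $-1$, so both distributions are point masses. Hence there are at most $Q^{k(k-1)/2}+k-1$ distributions. Equation (2) and Lemma 1 finish the proof. ∎

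If the behaviors of the $k$ states are linearly independent, then $Z=0$. In that case the sharper bound applies whenever $\mathsf{rd}(H)$ is finite.

### The Lower Bound

To match the sharper bound, the probability of the $j$th state should carry about $j$ independent base-$Q$ digits. Almost all states must then serve both to create precision and to store it. We use a chain that divides its contents by $Q$ at each step, and inject new leading digits at about $\sqrt k$ points along it.

**Theorem 2.** Fix $Q\ge2$. For all large $k$, there is a finitary $k$-state PRM $H$ with denominator $Q$, three atomic propositions, and rewards $\{0,1\}$, which encodes a reward function and satisfies
$$\mathsf{rd}(H)\ge Q^{k^2/2-O(k^{3/2})}.$$

*Proof.* Let $g\ge2$ and $n=g^2$. Let $h=2^c$ be the least power of two with $h\ge Qg$. The states, in order, are:

- three complete binary trees $\mathcal T_1,\mathcal T_2,\mathcal T_3$ with $h$ leaves each, each listed level by level;
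- a *writer* $p_1,\dots,p_g$;
- *buffers* $u_0,\dots,u_{g-1}$;
- a *store* $z_0,\dots,z_{n-1}$;
- a sink $\bot$.

There are at most $g^2+(12Q+2)g$ states. The initial state is the root of $\mathcal T_1$. Put $p_{g+1}=u_g=z_n=\bot$.

The eight labels act as follows. Moves have probability $1$ unless stated otherwise. A state that is not mentioned stays where it is, and any unassigned probability of a mentioned state goes to $\bot$.

| Label | Effect |
|---|---|
| $\mathsf d_b$, $b\in\{0,1\}$ | Each internal tree node moves to each child with probability $1/Q$. Each $p_j$ moves to $p_{j+1}$ with probability $1/Q$ and to $u_0$ with probability $b/Q$. |
| $\mathsf r_i$, $i\in\{1,2,3\}$ | Each leaf of $\mathcal T_i$ moves to the next leaf. The last leaf moves to the root of $\mathcal T_{i+1}$, or to $p_1$ if $i=3$. |
| $\mathsf s$ | Each $u_i$ moves to $u_{i+1}$. |
| $\mathsf a$ | Each $u_i$ moves to $z_{ig}$. Each $z_j$ moves to $z_{j+1}$ with probability $1/Q$. |
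| $\mathsf e$ | Every state moves to $\bot$. |

The transition from $z_{n-1}$ on $\mathsf e$ pays $1$. All others pay $0$.

*The machine is finitary and encodes a reward function.* On each label, a state either stays with probability $1$ or moves only to later states. The probability of a path thus has at most $|Y|-1$ factors different from $1$. All entries of $\mathbf y_I\mathbf M_w$ are therefore multiples of $Q^{-(|Y|-1)}$, so $H$ is finitary. Along any label word, only the reward at the first $\mathsf e$ can be nonzero. The rewards are consequently independent, and $H$ encodes their marginal distributions.

*Supplying packets.* The word $\mathsf d_0^c$ turns mass $m$ at a root into mass $mQ^{-c}$ at each of its leaves. Hence the schedule
$$\mathsf d_0^c\Big(\mathsf r_1\mathsf d_0^c\big(\mathsf r_2\mathsf d_0^c\,\mathsf r_3^h\big)^h\Big)^h$$
delivers $h^3$ packets to $p_1$, one at each $\mathsf r_3$, each of mass $\delta=Q^{-3c}$.

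After each delivery the internal tree nodes are empty. We may therefore insert any word over $\{\mathsf d_0,\mathsf d_1,\mathsf s,\mathsf a\}$ at that point without disturbing the trees. The schedule's own labels never change the buffers or the store.

*Loading the buffers.* Following a delivery to the empty writer by $\mathsf d_{b_1}\cdots\mathsf d_{b_g}$ adds $\delta\sum_jb_jQ^{-j}$ to $u_0$ and empties the writer again. Every base-$Q$ digit is a sum of $Q-1$ bits. So $Q-1$ packets suffice to add $\delta Q^{-g}D$ to $u_0$, for any integer $0\le D<Q^g$.

Doing this $g$ times, separated by $\mathsf s$, loads the $g$ buffers with arbitrary such integers. A *phase* consists of this loading followed by $\mathsf a$, which empties the buffers.

*Filling the store.* Run $n$ phases. This uses $(Q-1)g^3\le h^3$ packets. Let $D_{i,t}$ be the integer loaded into $u_i$ in the phase that is followed by exactly $t$ more phases. If $ig+t<n$, its mass ends in $z_{ig+t}$, multiplied by $Q^{-t}$. The final mass of $z_j$ is therefore
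$$\delta Q^{-g-j}\sum_{i=0}^{\lfloor j/g\rfloor}(Q^g)^i\,D_{i,\,j-ig}.$$
The sum is an expansion in base $Q^g$. Thus the store determines every $D_{i,t}$ with $ig+t<n$. There are $\sum_{i<g}(n-ig)\ge g^3/2$ such pairs $(i,t)$, each with $Q^g$ choices. We obtain at least $Q^{g^4/2}$ different contents of the store.

*Separating residuals.* The buffers are now empty. The continuation $\mathsf a^{n-1-j}\mathsf e$ pays $1$ with probability $Q^{-(n-1-j)}$ times the mass of $z_j$. Different contents thus give different residuals, and Lemma 1 yields $\mathsf{rd}(H)\ge Q^{g^4/2}$.

Take the largest $g$ with $g^2+(12Q+2)g\le k$ and pad with unreachable states. Then $g^2=k-O(\sqrt k)$, which gives the bound. ∎

For fixed $Q$ and $\Gamma=\{0,1\}$, Theorems 1 and 2 show that the largest finite value of $\mathsf{rd}(H)$ among encoding machines is $Q^{\Theta(k^2)}$. Among finitary ones it is $Q^{(1/2+o(1))k^2}$. Using more than three propositions changes neither statement.

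## 5 Determinizing Machines with Dependent Rewards

Definition 1 also permits rewards that carry information about later rewards. Conditioning then involves a division, which can introduce primes that do not divide $Q$. We use this to store a sum of exponentially many unit fractions in a single belief.

**Theorem 3.** For all large $k$, there is a $k$-state PRM $H$ with denominator $2$, two atomic propositions, rewards $\{0,1\}$, and finitely many beliefs, such that
$$2^{1.08^k}\le\mathsf{rd}(H)<\infty.$$

*Proof.* Let $n\ge2$. Take *tape cells* $-n,\dots,n$ and *clock cells* $\kappa_0,\dots,\kappa_n$. Each cell consists of two states, and there is also a sink $\bot$. This makes $6n+5$ states. The initial state is the first state of tape cell $n$.

A vector on the non-sink states assigns a pair $(x,x')$ to each cell. We define four matrices $\mathbf A_\ell$ by their action on such vectors.

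- The *digit* $\mathsf d_b$, for $b\in\{0,1\}$, replaces each pair $(x,x')$ by $(x,2x'+bx)$, the standard device for reading a binary number. It then moves the pair from tape cell $i$ to $i-1$, or from $\kappa_i$ to $\kappa_{i+1}$. The pairs leaving $-n$ and $\kappa_n$ are discarded.
- The *split* $\mathsf s$ overwrites tape cells $-1$ and $-2$ with the pair in cell $0$, and clears cell $0$. Other cells are unchanged.
- The *commit* $\mathsf c$ turns the pair $(x,x')$ in tape cell $i-n$ into $(x+x',0)$ in cell $i$, for $1\le i\le n$. If $\kappa_n$ holds $(x,x')$ and tape cell $-n$ holds $(\xi,\xi')$, then $\kappa_0$ becomes $(x+x'+\xi,0)$. All other contents are discarded.

These matrices have nonnegative integer entries and row sums at most $2$. On label $\ell$, the PRM moves among non-sink states according to $\mathbf A_\ell/2$ and pays $0$. With the remaining probability it enters $\bot$ and pays $1$. The sink loops with reward $0$.

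After a reward $1$, the belief is the point mass at $\bot$. After labels $w$ and only zero rewards, it is proportional to $\mathbf y_I\mathbf A_w$.

*Configurations.* We claim that $\mathbf y_I\mathbf A_w$ is always a positive multiple of a vector described by a set $B$ of tape cells, a number $\alpha\ge0$, and integers $t\ge0$ and $0\le v<2^t$. Each cell of $B$ holds $(1,v)$, which we call a *token*. If $t\le n$, then $\kappa_t$ holds $\alpha\cdot(1,v)$; otherwise we put $\alpha=0$. All other cells are empty.

Initially $B=\{n\}$ and $\alpha=t=v=0$. A digit $\mathsf d_b$ shifts the tokens, increments $t$, and replaces $v$ by $2v+b$. A split changes only $B$. A commit moves the tokens in cells $1-n,\dots,0$ up by $n$ and removes the others. After division by $1+v$, it leaves $t=v=0$ and replaces $\alpha$ by
$$[t=n]\,\alpha+\frac{[-n\in B]}{1+v},\tag{3}$$
where brackets denote indicators and all quantities are taken before the commit. This proves the claim.

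*There are finitely many beliefs.* Call $i+t$ the *level* of a token in cell $i$. Levels never exceed $n$. The vector is therefore zero if $t>2n$, and every nonzero vector has $t\le2n$ and $v<4^n$.

By (3), $\alpha$ is a sum of some number $j$ of unit fractions with denominators at most $4^n$. Put $\Phi=\sum_{i\in B}2^{i+t}$. The inequality $j+\Phi\le2^{n+1}$ holds initially and is preserved by every label:

- A digit does not increase $j$ and keeps the levels of the surviving tokens.
- A split creates tokens only by replacing one of level $t$ with two of levels $t-1$ and $t-2$. It does not increase $\Phi$.
- A commit with $t=n$ keeps the positive levels. It exchanges the token of level $0$, if present, for one unit fraction.
- Any other commit leaves $j\le1$ and $\Phi\le2^{n+1}-2$.

Thus $\alpha$ takes finitely many values. There are finitely many beliefs, and $\mathsf{rd}(H)<\infty$ by Lemma 1.

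*There are many residuals.* Suppose $t=0$, and let $q\ge1$ be the lowest level of a token. For $1\le m\le2^n$, a *round with parameter $m$* consists of the $n$ binary digits of $m-1$, with a split inserted after the $q$th digit, followed by a commit.

The round replaces the token of level $q$ with tokens of levels $q-1$ and $q-2$. A token of level $-1$ falls off the tape. A token of level $0$ is removed and adds $1/m$ to $\alpha$. Call the round *productive* if this happens, that is, if $q\le2$. The effect on $B$ does not depend on $m$.

Let $E_q$ be the number of productive rounds performed in removing a lowest token of level $q$ and all its descendants. Then $E_1=1$, $E_2=2$, and $E_q=E_{q-1}+E_{q-2}$. Hence $\varphi^{n-1}\le E_n\le\varphi^n$, where $\varphi=(1+\sqrt5)/2$.

Run rounds from the initial configuration, and stop just before the one that would empty the tape. One token of level $1$ remains. There have been $h=E_n-1$ productive rounds, so $\alpha$ can be any sum of $h$ fractions $1/m$ with $1\le m\le2^n$.

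By Chebyshev's estimate there are $\Omega(2^n/n)$ primes up to $2^n$, which is at least $2h$ for large $n$. Different sets of primes have different sums of reciprocals, since the reduced denominator of the sum is their product. We therefore reach at least $\binom{2h}{h}\ge2^h$ values of $\alpha$.

From such a configuration, the labels $\mathsf d_0\mathsf s$ give two zero rewards with probability
$$\frac{2+\alpha}{4(1+\alpha)}.$$
This is injective in $\alpha$, so $\mathsf{rd}(H)\ge2^h$. Take $n=\lfloor(k-5)/6\rfloor$ and pad with unreachable states. The theorem follows because $\varphi^{1/6}>1.08$. ∎

Two exponentials also suffice. Theorem 12 of Benalioua, Lhote, and Reynier (2024), applied with one register, constructs in doubly exponential time a deterministic equivalent of any $\mathbb Q$-weighted automaton that has one. A deterministic weighted automaton has, up to scaling, at most one nonzero residual per state. Applying this to $\mathbb P_H$ shows that a finite $\mathsf{rd}(H)$ is at most $2^{2^{k^{O(1)}}}$ for fixed $Q$, $\mathsf{AP}$, and $\Gamma$.

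## 6 Convergence & Control

We now turn to the consequences for reinforcement learning. An environment is a Markov decision process whose transitions carry labels. These labels are passed to the PRM, which returns the rewards.

We need only two properties of Algorithm 1 of Dohmen et al. (2022). Its sample set $S$ consists of prefixes of observed episodes. Its hypotheses are reward-deterministic and have at most $|\Gamma||S|+2$ states. We say that hypotheses $H_i$ *converge* to $H$ if $\mathbb P_{H_i}(\lambda)\to\mathbb P_H(\lambda)$ for every trace $\lambda$.

**Theorem 4.** Consider a learner with these two properties that uses episodes of length $T$, in a one-state environment with one action per label.

1. Convergence to the PRM of Theorem 2 requires $T\ge\big(\tfrac16-o(1)\big)k^2\log_2Q$.
2. Convergence to the PRM of Theorem 3 requires $T\ge2^{\Omega(k)}$.

*Proof.* The first machine has eight labels and at most two possible reward sequences for each label word. The second has eight label–reward pairs. In both cases $|S|=O(8^T)$, so every hypothesis has $O(8^T)$ states.

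Suppose the hypotheses converge. After renaming states, pass to a subsequence with the same states, initial state, transition rewards, and set of positive transitions. Pass to a further subsequence on which the transition probabilities converge. The limit is a reward-deterministic PRM equivalent to $H$. Hence $\mathsf{rd}(H)=O(8^T)$, and both claims follow by taking logarithms. ∎

Thus quadratic episode length is necessary for this algorithm already with fair coins. For fixed $Q>64$ and large $k$, length $k^2+1$ is insufficient, although the target encodes a reward function and has a finite reward-deterministic equivalent. The convergence theorem of Dohmen et al. therefore cannot hold with $k$ the size of an arbitrary encoding PRM.

One might hope to avoid the blowup by keeping only what is needed to act optimally. A *controller* chooses its action from the environment state and a finite memory, which it updates deterministically from the observed transition and reward. It is *optimal* if it maximizes expected discounted reward among all policies that observe transitions and rewards.

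**Theorem 5.** There is an environment with six states and two actions with the following property. For all large $k$, some $k$-state PRM with denominator $2$ and finitely many beliefs admits an optimal controller, but every optimal controller has $2^{2^{\Omega(k)}}$ memory states. This holds for every discount factor in $(0,1)$.

*Proof.* Give the machine of Theorem 3 a second clock, for a total of $8n+7$ states, and pad as before. Replace $\mathsf c$ by two labels $\mathsf c_1,\mathsf c_2$. Both act as before on the tape and on each clock, except that $\mathsf c_i$ adds the term $\xi$ only to clock $i$. A configuration now has two sums $\alpha_1,\alpha_2$. The finiteness proof is unchanged if $j$ counts the fractions in both.

Add two *bets* $\mathsf b_1,\mathsf b_2$. Each sends every state to $\bot$, and $\mathsf b_i$ pays $1$ exactly from the states of clock $i$. An unused eighth label copies $\mathsf b_1$.

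The actions are $1$ and $2$. At each step, the environment moves to a uniformly random state. Entering the first five states produces the labels $\mathsf d_0,\mathsf d_1,\mathsf s,\mathsf c_1,\mathsf c_2$, respectively. Entering the sixth under action $i$ produces $\mathsf b_i$.

Actions affect only the reward of the first bet. A controller is therefore optimal exactly when, after every history of positive probability before that bet, it names a clock with the greatest mass in the belief. Tracking the belief gives such a controller.

For the lower bound, let $h=\lfloor E_n/2\rfloor$. As before, $h$ productive rounds can produce sums $\sigma_1<\dots<\sigma_K$ with $K\ge2^h$. Let $w_i$ be a history with zero rewards that runs rounds through the $h$th productive one, commits only with $\mathsf c_1$, and sets $\alpha_1=\sigma_i$. All these histories end in the same environment state, with the same tokens and with $\alpha_2=0$.

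Suppose $i'\ge i+2$. Extend both $w_i$ and $w_{i'}$ by the same rounds, committing with $\mathsf c_2$ and receiving zero rewards, until $\alpha_2=\sigma_{i+1}$. Both extensions have positive probability. Action $2$ is uniquely optimal after the first, and action $1$ after the second. An optimal controller must therefore have different memory states after $w_1,w_3,w_5,\dots$. It has at least $2^{h-1}=2^{2^{\Omega(k)}}$ of them. ∎

## 7 Conclusion

We bounded the cost of making a PRM reward-deterministic whenever this is possible. With fair coins, the worst case is $2^{\Theta(k^2)}$ for machines that encode a reward function, and doubly exponential for general machines. Two gaps remain. For encoding machines that are not finitary, we have only placed the leading constant in the exponent at most $1$, against the lower bound of $1/2$. For general machines, the top exponent lies between linear and polynomial in $k$.
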